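# The Cost of Using Ellipsoids: Sharp Size Limits for Confidence Regions in Sparse Gaussian Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Uncertainty about a conditional mean in multi-task regression is usually reported by an ellipsoid, whose volume is compared with that of an oracle who knows the relevant predictors. This article determines how small such a region can be when its coverage must hold for all signal strengths. There are $n$ observations, $m$ tasks and $p$ predictors, of which at most $k$ are relevant. The design is standard Gaussian, the noise is Gaussian with unknown covariance, and $m,p\to\infty$ with $\log k=o(\log p)$ and $m+k\log p=o(n)$. We find the minimax volume radius with its exact constant. At a new design point with entries $\pm1$, ellipsoids attain the radius of the $k$-predictor oracle if and only if $\liminf m/(k\log p)\ge 2/(1-\log 2)\approx6.52$. For regions of arbitrary shape the threshold is $2$, and ellipsoids can be larger in volume by a factor exponential in $m$. If coverage is instead averaged over a Gaussian design point, with $k\to\infty$ and a level of at least 80%, ellipsoids attain the optimal radius. The threshold then depends on the level, and is about $9.13\log p$ tasks at 95%.

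**KEYWORDS:** Confidence ellipsoids; Honest coverage; Minimax lower bounds; Row sparsity; Uncertainty quantification

## 1. Introduction

Multi-task learning is often carried out with the multivariate regression model

$$Y_{n\times m}=X_{n\times p}B_{p\times m}+E_{n\times m},\tag{1}$$

where the rows of $E$ are iid $\mathcal N(0,\Sigma)$, the covariance $\Sigma$ is unknown, and at most $k$ rows of $B$ are nonzero. This article studies confidence regions for the conditional mean $\mu=B^Tx\in\mathbb R^m$ at a new design point $x$.

Wei and Lee (2022) proposed such a region as part of their method GMTask. They derive a fiducial distribution that mixes over models, and summarize it by one ellipsoid built from its mean and covariance. They establish selection consistency, and from it correct coverage, under three kinds of conditions. First, $\log p=o(n)$ and the true model size plus $m$ is $o(\log n)$. Second, a screening step succeeds. Third, every model that omits a relevant predictor misses a signal of order $n$. In their simulations, the ellipsoids have nearly the oracle's volume.

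We ask how far this conclusion can be extended without the signal condition, and whether anything is lost by reporting an ellipsoid. Let $\tau$ be the inverse of $t\mapsto t-\log(1+t)$ on $[0,\infty)$. Under the conditions in the abstract, for $x\in\{-1,1\}^p$, the minimax squared volume radius divided by the oracle's is asymptotic to

$$\max\Big\{1,\ \tau\Big(\frac{2k\log p}{m}\Big)\Big\}\ \text{ for ellipsoids},\qquad \max\Big\{1,\ \frac{2k\log p}{m}\Big\}\ \text{ for all regions}.$$

The gap has a geometric cause. A weak true model can hide among many spurious candidates, each of which points to a small ball of values for $\mu$. The union of these balls has small volume. An ellipsoid has only $O(m^2)$ parameters, so it cannot follow the balls and must fill the space between them. We also solve the problem in which coverage is averaged over a Gaussian $x$, as in the simulations of Wei and Lee (2022). There the gap disappears.

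The difficulty of uniform inference under sparsity is well known; see Pötscher (2009) and Nickl and van de Geer (2013). For one task and a dense $x$, Cai and Guo (2017) obtained the minimax interval length $k(\log p/n)^{1/2}$ up to constants. Xie and Huang (2026) study rates for general $x$. For many tasks, Bellec and Romon (2021) construct ellipsoids for a single row of $B$.

The closest work is Collier and Dalalyan (2019), who estimate the sum of the rows of a row-sparse matrix observed in standard Gaussian noise. In our notation, they bound the squared error by $60k\{m+\frac32k\log(2p/\delta)\}$ with probability $1-\delta$, and prove a risk lower bound of order $km+k^2\log(1+p/k^2)$. The order of magnitude in our fixed-$x$ results is thus anticipated by their work. Orders of magnitude, however, determine a volume only up to a factor exponential in $m$, and cannot separate one shape from another. To our knowledge, the exact constants and the separation are new.

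Section 2 defines the problem and Section 3 constructs the regions. Section 4 states the results, Section 5 evaluates the constants, and Section 6 concludes. The proofs are in the appendices.

## 2. Background of Honest Confidence Regions

Let $\Theta_k$ be the set of pairs $(B,\Sigma)$ in which $B$ has at most $k$ nonzero rows and $\Sigma$ is positive definite. Fix $\alpha\in(0,1)$. We consider two settings.

* **Setting I.** The point $x\in\{-1,1\}^p$ is fixed. After changing the signs of predictors, we take $x=(1,\dots,1)^T$.
* **Setting II.** The point $x\sim\mathcal N(0,I_p)$ is independent of the data, and probabilities include its randomness. Here we assume $k\to\infty$ and $\alpha\le0.2$.

A measurable region $\mathcal C=\mathcal C(X,Y,x)\subset\mathbb R^m$ is *honest* if

$$\liminf_{n\to\infty}\ \inf_{\Theta_k}\mathbb P(\mu\in\mathcal C)\ge1-\alpha .$$

With $\omega_m$ the volume of the unit ball, its *size* is the normalized squared volume radius

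$$\operatorname{size}(\mathcal C)=\frac nm\left\{\frac{\operatorname{vol}(\mathcal C)}{\omega_m\det(\Sigma)^{1/2}}\right\}^{2/m}.$$

For $s\le k$, we say that $\mathcal C$ has *size at most $\rho$ on $\Theta_s$* if $\sup_{\Theta_s}\mathbb P\{\operatorname{size}(\mathcal C)>\rho\}\to0$. The case $s=k$ is the minimax problem, while $s<k$ asks for adaptation. Under the assumptions of Section 4.2, the classical ellipsoid for a known model with $s$ predictors has size $\{1+o_P(1)\}s$ in both settings. This is the oracle benchmark.

Write $L=\log p$ and $h=2L/m$, and let $q$ be the upper $\alpha$ quantile of $\chi_1^2$. For nonnegative arguments, define

$$\psi(t)=t-\log(1+t),\qquad\tau=\psi^{-1},\qquad V(r)=r\,\tau(rh),$$

$$\Lambda(y)=\max\{qa+t:\ a\ge0,\ t\ge0,\ a+\psi(t)\le y\}.$$

## 3. Construction of the Regions

The procedures below use the bound $k$ and exhaustive search. Their purpose is to show that the lower bounds are attained. For a matrix $Z$ with $p$ rows, $Z_A$ denotes the rows indexed by $A$, and $Z(A)\in\mathbb R^m$ denotes their sum. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

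### 3.1. Reduction to a Mean Matrix

Set aside $n_1=\lceil\{n(m+kL)\}^{1/2}\rceil$ observations. On them, let $\hat B_M$ be the least squares estimate for model $M$, padded with zeros, and let $S_M$ be its residual cross-product matrix. Among models of size at most $k$, choose $\tilde M$ to minimize $\max_{|M|\le k}\lambda_{\max}(S_M^{-1}S_{\tilde M})$. Put $\tilde B=\hat B_{\tilde M}$ and $\hat\Sigma=S_{\tilde M}/n_1$.

With $(X,Y)$ now denoting the other $n_2=n-n_1$ observations, define

$$Z=\big\{n_2^{1/2}\tilde B+n_2^{-1/2}X^T(Y-X\tilde B)\big\}\hat\Sigma^{-1/2},\qquad\theta=n_2^{1/2}B\hat\Sigma^{-1/2}.$$

We construct regions for $\theta^Tx$. Multiplying them by $n_2^{-1/2}\hat\Sigma^{1/2}$ gives regions for $\mu$, and turns balls into ellipsoids.

### 3.2. Selection of Predictors

For $y\in\mathbb R^N$ and an orthogonal projection $P$, define $\Gamma(y;P)\ge0$ by

$$\Gamma(y;P)^2=\|Py\|^2+N\psi\big\{(\|y-Py\|^2/N-1)_+\big\}.$$

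The evidence in a set $A$ of predictors is measured by a statistic $G(A)$, on a scale $D$. In Setting I, let

$$t_A=\Big(\frac{\|Z(A)\|^2}{m|A|}-1\Big)_+,\qquad G(A)=\Gamma\big(|A|^{-1/2}Z(A);0\big)=\{m\psi(t_A)\}^{1/2},\qquad D^2=m+kL.$$

The idea of scanning subset sums is taken from Collier and Dalalyan (2019). In Setting II, let

$$G(A)=\max_\Pi\Gamma(Z_A;\Pi),\qquad D^2=k(m+L).$$

Here $Z_A$ is viewed as a vector of length $m|A|$, and $\Pi$ ranges over projections of $\mathbb R^m$ of rank $d=\lfloor\min(k,m)^{1/2}\rfloor$, applied to each row. We set $G(\emptyset)=t_\emptyset=0$.

The evidence left outside a model $M$ is

$$\Phi(M)=\max\big\{G(A)-(2|A|L)^{1/2}:\ A\cap M=\emptyset,\ |A|\le k\big\}\ge0.$$

Let $\hat M$ minimize $\Phi(M)+\kappa_n^{1/2}D|M|/k$ over $|M|\le k$, where $\kappa_n\to0$ is the deterministic sequence in Lemma 3.

### 3.3. Confidence Ellipsoids and Their Unions

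Let $\mathbb B(z,u)$ be the ball with center $z$ and squared radius $m(u+e_n)$. The deterministic slack $e_n$ is chosen to dominate the remainders in Appendix A. It is $o\{k(1+kh)\}$ in Setting I and $o\{k(1+h)\}$ in Setting II.

In Setting I, we use

$$\mathcal C_1=\mathbb B\big(Z(\hat M),\ |\hat M|+V(k-|\hat M|)\big).$$

With $H=\max(1,kh)$, we also use its subset

$$\mathcal C_2=\mathcal C_1\cap\Big\{\mathbb B\big(Z(\hat M),kH\big)\cup\bigcup_A\mathbb B\Big(Z(\hat M)+\frac{t_A}{1+t_A}Z(A),\ k-\frac{|A|}{1+t_A}\Big)\Big\}.$$

The union runs over sets $A$ disjoint from $\hat M$ with $|A|\le k$ and $t_A\ge H$. Each of these balls is recentered by James–Stein shrinkage, as in Casella and Hwang (1983).

In Setting II, we use

$$\mathcal C_3=\mathbb B\big(Z_{\hat M}^Tx_{\hat M},\ |\hat M|+(k-|\hat M|)\Lambda(h)\big).$$

The same symbols denote the corresponding regions for $\mu$.

## 4. Theoretical Properties

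### 4.1. Preliminaries and Notations

The functions $\tau$ and $\Lambda$ are increasing and concave and vanish at zero, so they are subadditive. They satisfy

$$y\le\tau(y)\le y+\sqrt{2y},\qquad qy\le\Lambda(y)\le qy+\tau(y).\tag{2}$$

With $T=\tau(rh)$, we have $V'(r)=T+(1+T)\psi(T)/T$. This increases with $T$, so $V$ is convex. Concavity of $\tau$ gives $V'\le2\tau(kh)$ on $[0,k]$.

In Setting II, $q>1.64$. The maximum defining $\Lambda(y)$ is attained at $t=\min\{\tau(y),1/(q-1)\}<2$, which gives

$$\Lambda(y)=\begin{cases}\tau(y),&\tau(y)\le1/(q-1),\\ qy+q\log\{q/(q-1)\}-1,&\text{otherwise.}\end{cases}$$

### 4.2. Assumptions

(A1) The entries of $X$ are iid $\mathcal N(0,1)$ and independent of $E$.

(A2) As $n\to\infty$, we have $m\to\infty$, $p\to\infty$, $\log k=o(\log p)$ and $m+k\log p=o(n)$.

(A3) $1\le s\le k\le cs$ for a fixed constant $c$.

Assumption (A3) parallels the bound on candidate model sizes in Wei and Lee (2022). Nothing is assumed about signal strength or the eigenvalues of $\Sigma$. In Setting I, $k$ may be bounded.

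### 4.3. Main Results

In all three theorems, (A1)–(A3) hold and $\epsilon\in(0,1)$ is fixed. An ellipsoid may have any data-dependent center and shape.

**Theorem 1.** *In Setting I, let $\rho_1=\max\{V(k),\ s+V(k-s)\}$.*

*(a) The ellipsoid $\mathcal C_1$ is honest and has size at most $\{1+o(1)\}\rho_1$ on $\Theta_s$.*

*(b) Every ellipsoid $\mathcal C$ of size at most $(1-\epsilon)\rho_1$ on $\Theta_s$ satisfies $\inf_{\Theta_k}\mathbb P(\mu\in\mathcal C)\to0$.*

**Theorem 2.** *In Setting I with $s=k$, let $\rho_2=k\max(1,kh)$.*

*(a) The region $\mathcal C_2$ is honest and has size at most $\{1+o(1)\}\rho_2$ on $\Theta_k$.*

*(b) Every region $\mathcal C$ of size at most $(1-\epsilon)\rho_2$ on $\Theta_k$ satisfies $\inf_{\Theta_k}\mathbb P(\mu\in\mathcal C)\to0$.*

**Theorem 3.** *In Setting II, so that $k\to\infty$ and $\alpha\le0.2$, let $\rho_3=\max\{k\Lambda(h),\ s+(k-s)\Lambda(h)\}$.*

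*(a) The ellipsoid $\mathcal C_3$ is honest and has size at most $\{1+o(1)\}\rho_3$ on $\Theta_s$.*

*(b) No region of size at most $(1-\epsilon)\rho_3$ on $\Theta_s$ is honest.*

Solving $\tau(kh)=1$, $kh=1$ and $\Lambda(h)=1$ gives the thresholds.

**Corollary 1.** *Assume (A1)–(A2). Honest coverage with the oracle size $\{1+o(1)\}k$ on $\Theta_k$ is attainable*

* *by an ellipsoid in Setting I if and only if $\liminf m/(k\log p)\ge2/(1-\log2)$;*
* *by some region in Setting I if and only if $\liminf m/(k\log p)\ge2$;*
* *by an ellipsoid, or equivalently by some region, in Setting II if and only if $\liminf m/\log p\ge c_\alpha$.*

*Here $c_\alpha=2/\{2/q+\log(1-1/q)\}$ if $q\ge2$, and $c_\alpha=2/(1-\log2)$ otherwise.*

Suppose in addition that $m=o(\log n)$ and $p\ge n$, as in Wei and Lee (2022). Then $h\to\infty$, and the minimax size exceeds the oracle's by a factor asymptotic to $kh$ in Setting I and $qh$ in Setting II.

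The obstruction also applies to ellipsoids that match the oracle only for strong signals. With $j=s$, the proof of Theorem 1(b) uses the size requirement only when $\Sigma=I$ and $B$ has $s$ nonzero rows with iid $\mathcal N(0,1)$ entries. In Setting I with $k=2s$ and $m=O(s\log p)$, an ellipsoid of oracle size for such data therefore has worst-case coverage tending to zero.

## 5. Numerical Illustration

Table 1 evaluates the limits in Theorems 1 and 2.

**Table 1.** Minimax size divided by the oracle size in Setting I, with $s=k$.

| $m/(k\log p)$ | 1 | 2 | 4 | 6.52 |
|---|---|---|---|---|
| Ellipsoids | 3.51 | 2.15 | 1.36 | 1 |
| All regions | 2 | 1 | 1 | 1 |

Volume ratios are these numbers raised to the power $m/2$, up to a factor $e^{o(m)}$. At $m\sim2k\log p$, the restriction to ellipsoids costs a factor $p^{\{\log\tau(1)+o(1)\}k}$, where $\log\tau(1)\approx0.76$. In Setting II, $c_\alpha$ is approximately $7.20$, $9.13$ and $14.5$ at levels 90%, 95% and 99%.

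## 6. Conclusion

For standard Gaussian designs satisfying (A2), we determined the exact asymptotic size of honest confidence regions for a multi-task conditional mean. With enough tasks, the radius of the $k$-predictor oracle is attainable without any signal condition. At a fixed design point with entries $\pm1$, ellipsoids need about 3.26 times as many tasks for this as general regions.

The results do not cover bounded $m$, correlated predictors, or $k$ of polynomial order in $p$. The optimal size of convex regions in Setting I, and the sizes attainable in polynomial time, are left open.

## Appendix A. Proofs of the Upper Bounds

Let $M_0$ be the set of nonzero rows of $B$. The letter $K$ denotes constants that do not depend on $n$. In this appendix, each $o(\cdot)$ or $O(\cdot)$ is a deterministic bound, valid on an event whose probability tends to one uniformly over $\Theta_k$. We use standard Gaussian concentration, Bernstein and net bounds (Vershynin 2018), and the inequality $\sum_{A\subset\{1,\dots,p\}}p^{-|A|}\le e$.

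**Lemma 1.** *We have $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=o(1)$ and $Z=\theta+\xi+\Delta$. Here $\xi$ has iid standard normal entries and is independent of $\theta$. Simultaneously for all $|A|\le k$,*

$$\|\xi_A\|\le K(m+|A|L)^{1/2},\qquad\|\Delta_A\|\le o(1)\,(m+|A|L)^{1/2}.$$

*Proof.* For $|M|\le k$, consider the Gaussian vector formed by the responses and the predictors in $M$. Since $m+kL=o(n_1)$, its sample second moment matrix lies between $1-o(1)$ and $1+o(1)$ times its covariance in the positive semidefinite order, simultaneously in $M$. Residuals are linear functions of this vector. In the same sense, therefore,

$$S_M/n_1=\{1\pm o(1)\}\{\Sigma+(B-\hat B_M)^T(B-\hat B_M)\}.$$

Also, $S_{M_0}$ is at most the cross-product matrix of the noise, so $S_{M_0}/n_1\preceq\{1+o(1)\}\Sigma$. The criterion of Section 3.1 is thus at most $1+o(1)$ at $M_0$, and hence at $\tilde M$. It follows that $\hat\Sigma=\{1\pm o(1)\}\Sigma$, and that $\Omega=(B-\tilde B)\hat\Sigma^{-1/2}$ has $\|\Omega\|=o(1)$.

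Condition on the first sample. Take the polar decomposition $n_2^{-1/2}E\hat\Sigma^{-1/2}=QT_0$ of the remaining noise, so that $Q^TQ=I_m$ and $\|T_0-I\|=o(1)$. Set

$$\xi=X^TQ,\qquad\Delta=\xi(T_0-I)+n_2^{-1/2}(X^TX-n_2I)\Omega.$$

Then $Z=\theta+\xi+\Delta$. Given $E$, the matrix $\xi$ is standard Gaussian, and a union bound controls $\|\xi_A\|$.

For fixed unit vectors $u,v$ and $1\le y\le n_2$, Bernstein's inequality gives $|u^T(X^TX-n_2I)\Omega v|\le K\|\Omega\|(n_2y)^{1/2}$ with probability at least $1-2e^{-y}$. Apply this on $1/4$-nets, with $u$ supported on $A$ and $y$ a large multiple of $m+|A|L$. A union bound over $A$ completes the proof. □

By Lemma 1, a set for $\theta^Tx$ with the volume of a ball of squared radius $mu$ gives a region for $\mu$ of size $\{1+o(1)\}u$.

**Lemma 2.** *(a) $\Gamma(y;P)^2$ is the supremum of twice the log likelihood ratio of $\mathcal N(v,\sigma^2I)$ to $\mathcal N(0,I)$ at $y$, over $v\in\operatorname{range}(P)$ and $\sigma\ge1$.*

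*(b) $\Gamma$ is a 2-Lipschitz function of $(\|Py\|,\|y-Py\|)$.*

*(c) For standard normal $y$, $\Gamma(y;P)^2$ is stochastically at most $\chi^2_{\operatorname{rank}(P)+2}$.*

*Proof.* Part (a) is direct maximization. For (b), let $g(u)=(u^2-1-2\log u)^{1/2}$ for $u>1$. Then $g(u)\ge u-1$, so $0\le g'(u)=(u-1/u)/g(u)\le2$. For (c), the two terms of $\Gamma^2$ are independent. The Chernoff bound $\mathbb P\{\chi^2_N\ge N(1+t)\}\le e^{-N\psi(t)/2}$ shows that the second is stochastically at most $\chi_2^2$. □

For a set $A$, write $A_0=A\cap M_0$ and $F=A\setminus M_0$. Let $G^\circ$ be $G$ computed from $Z^\circ=\theta+\xi$. Lemmas 1 and 2(b) give $|G(A)-G^\circ(A)|=o(D)$ for all $|A|\le k$. In Setting II this uses Lemma 1 for single rows, which yields $\|\Delta_A\|_F=o(D)$ and $\|\xi_A\|_F=O(D)$.

**Lemma 3.** *There is a deterministic positive sequence $\kappa_n\to0$ such that, with probability tending to one uniformly over $\Theta_k$,*

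$$G(A)\le\{G(A_0)^2+2|F|L\}^{1/2}+\kappa_nD\quad\text{for all }|A|\le k.\tag{3}$$

*In Setting I, moreover,*

$$\sum_{|A|\le k}\exp\big\{\tfrac12G^\circ(A)^2-\tfrac12G^\circ(A_0)^2-|F|L\big\}\le e^{o(D^2)}.\tag{4}$$

*Proof.* **Setting I.** Consider the model in which the rows in $A$ share a mean drawn from $\mathcal N(0,bI)$. Then $G^\circ(A)^2$ is twice its log likelihood ratio against pure noise, maximized over $b\ge0$.

Factor this ratio into the marginal ratio for $A_0$ and the conditional ratio for $F$. Given the rows in $A_0$, the common mean is isotropic Gaussian, centered at a multiple of $Z^\circ(A_0)$. Let $P$ project onto the span of this vector. Lemma 2(a) gives

$$G^\circ(A)^2\le G^\circ(A_0)^2+\Gamma_A^2,\qquad\Gamma_A=\Gamma\big(|F|^{-1/2}\xi(F);P\big),$$

with $\Gamma_A=0$ if $F$ is empty.

Since $P$ is independent of $\xi_F$, the variable $\Gamma_A^2$ is stochastically at most $\chi_3^2$. With $\lambda=1-D^{-2}$,

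$$\mathbb E\sum_{|A|\le k}p^{-|F|}e^{\lambda\Gamma_A^2/2}\le e\,2^kD^3.$$

By Markov's inequality, the sum is at most $2^kD^4=e^{o(D^2)}$ with probability tending to one. On that event every $\Gamma_A^2$ is $O(D^2)$, so replacing $\lambda$ by $1$ changes the sum by a bounded factor. This proves (4). Bounding each term by the sum gives (3).

**Setting II.** The likelihood ratio in Lemma 2(a) factors over rows, so $G^\circ(A)^2\le G^\circ(A_0)^2+G^\circ(F)^2$.

The rank-$d$ projections have a $(1/d)$-net in spectral norm with at most $(Kd)^{md}$ elements. Put $u=2md\log(Kd)=o(km)$. By Lemma 2(c) and a union bound, all $F$ and all $\Pi$ in the net satisfy

$$\Gamma(\xi_F;\Pi)\le(kd+2)^{1/2}+(2|F|L+2u)^{1/2}=(2|F|L)^{1/2}+o(D).$$

By Lemma 2(b), passing to an arbitrary $\Pi$ adds at most $3\|\xi_F\|_F/d=o(D)$. This proves (3). □

**Lemma 4.** *In both settings, $|\hat M\setminus M_0|=o(k)$ and $\Phi(\hat M)=o(D)$.*

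*Proof.* If $A$ is disjoint from $M\cap M_0$, then $A_0$ is disjoint from $M$, so $G(A_0)\le(2|A_0|L)^{1/2}+\Phi(M)$. Inequality (3) and the triangle inequality in $\mathbb R^2$ then give

$$\Phi(M\cap M_0)\le\Phi(M)+\kappa_nD.$$

Inequality (3) also gives $\Phi(M_0)\le\kappa_nD$. Comparing the objective at $\hat M$ with its value at $\hat M\cap M_0$ yields $|\hat M\setminus M_0|\le\kappa_n^{1/2}k$. Comparing with its value at $M_0$ yields $\Phi(\hat M)\le(\kappa_n+\kappa_n^{1/2})D$. □

From now on, $J=M_0\cap\hat M$ and $R=M_0\setminus\hat M$.

*Proof of Theorem 1(a).* Lemma 4 gives $m\psi(t_R)\le2|R|L+o(D^2)$. By subadditivity and (2),

$$|R|t_R\le V(|R|)+o(kD^2/m).\tag{5}$$

In particular, $\|Z(R)\|$ and $\|\theta(R)\|$ are $O(k^{1/2}D)$. By Lemmas 1 and 4, the vectors $\Delta(\hat M)$, $\Delta(R)$ and $\xi(\hat M\setminus M_0)$ have norm $o(k^{1/2}D)$.

Apply Gaussian and chi-square tail bounds with exponent $k+D=o(D^2)$ to each of the at most $2^k$ partitions of $M_0$ into two sets. They show that $\|\xi(A)\|^2=m|A|+o(kD^2)$ for $A=J,R,M_0$. They also show that the inner products of $\xi(J)$ and $\xi(R)$ with $\theta(R)$ are $o(kD^2)$. By polarization, the inner product of $\xi(J)$ and $\xi(R)$ is $o(kD^2)$ as well.

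Hence $\|\theta(R)\|^2=m|R|t_R+o(kD^2)$. Up to a vector of norm $o(k^{1/2}D)$, the error $Z(\hat M)+\beta Z(R)-\theta^Tx$ equals $\xi(J)+\beta\xi(R)-(1-\beta)\theta(R)$. Uniformly in $\beta\in[0,1]$, therefore,

$$\|Z(\hat M)+\beta Z(R)-\theta^Tx\|^2=m\big[|J|+|R|\{\beta^2+(1-\beta)^2t_R\}\big]+o(kD^2).\tag{6}$$

Take $\beta=0$ and use (5). The squared error is at most $m\{|J|+V(k-|J|)\}+o(kD^2)$. Replacing $|J|$ by $|\hat M|$ changes this by $o(kD^2)$, because $V'=O(D^2/m)$. So the coverage of $\mathcal C_1$ tends to one uniformly.

On $\Theta_s$ we have $|J|\le s$, and convexity gives $|J|+V(k-|J|)\le\rho_1$. The remainders are negligible because $\rho_1\ge\max(s,k^2h)$. □

*Proof of Theorem 2(a).* If $t_R<H$, then (6) with $\beta=0$ places $\theta^Tx$ in $\mathbb B(Z(\hat M),kH)$. Otherwise take $\beta=t_R/(1+t_R)$. The bracket in (6) is then at most $k-|R|/(1+t_R)$, so the ball indexed by $R$ contains $\theta^Tx$. Hence the coverage tends to one uniformly.

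For the size, we may pass to subsequences. If $kh\to\infty$, then $\rho_1\sim\rho_2$ by (2), and $\mathcal C_2\subset\mathcal C_1$ suffices. Suppose that $kh$ is bounded, so that $D^2=O(m)$ and $e_n=o(k)$.

For $A$ disjoint from $\hat M$, Lemma 4 gives $G^\circ(A_0)^2\le2|A_0|L+o(m)$ and $G(A)^2=G^\circ(A)^2+o(m)$. Thus (4) implies

$$\sum_{A\cap\hat M=\emptyset,\ |A|\le k}\exp\Big[\frac m2\{\psi(t_A)-|A|h\}\Big]\le e^{o(m)}.\tag{7}$$

Let $a=|A|/k$ and $t=t_A\ge H$. The ball indexed by $A$ has squared radius $\{1+o(1)\}mk\{1-a/(1+t)\}$. Since $(1+t-a)e^{-t}$ decreases for $t\ge a$,

$$\Big(1-\frac a{1+t}\Big)e^{|A|h-\psi(t)}=(1+t-a)e^{akh-t}\le(1+H-a)e^{-(1-a)H}\le H.$$

Raise this to the power $m/2$ and sum using (7). The total volume, including the central ball, is at most $e^{o(m)}\omega_m(mkH)^{m/2}$. □

*Proof of Theorem 3(a).* We use the following result of Székely and Bakirov (2003). If $\mathcal Q$ is a positive semidefinite quadratic form in centered Gaussian variables and $y\ge1.54$, then $\mathbb P(\mathcal Q\le y\,\mathbb E\mathcal Q)\ge\mathbb P(\chi_1^2\le y)$.

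Let $\Pi$ project onto a top $d$-dimensional right singular subspace of $\theta_R$. Define $a$ and $t$ by

$$\|\theta_R\Pi\|_F^2=m|R|a,\qquad\|\theta_R(I-\Pi)\|_F^2=m|R|t,$$

with $a=t=0$ if $R$ is empty.

We have $\|\xi_{M_0}\|=O\{(k+m)^{1/2}\}$, so $\|\xi_{M_0}\Pi\|_F\le d^{1/2}\|\xi_{M_0}\|=o(D)$. For each of the at most $2^k$ possible sets $R$, the projection $\Pi$ depends only on $\theta$. Gaussian concentration and a union bound therefore give

$$\|Z_R(I-\Pi)\|_F=\{m|R|(1+t)\}^{1/2}+o(D),\qquad\|\xi_J\|_F^2=m|J|+o(D^2).$$

Lemmas 2(b) and 4 now yield $m|R|\{a+\psi(t)\}\le2|R|L+o(D^2)$. By subadditivity and (2),

$$|R|(qa+t)\le|R|\Lambda(h)+o(D^2/m).\tag{8}$$

In particular, $\|\theta_R\|_F=O(D)$ and $\|\theta_R(I-\Pi)\|\le\|\theta_R\|_F/d^{1/2}=o(D)$.

The error of the center of $\mathcal C_3$ is $(\mathcal E_0+\mathcal E_1+\mathcal E_2)^Tx$. Here $\mathcal E_1$ has nonzero rows $-\theta_R\Pi$, the matrix $\mathcal E_2$ has nonzero rows $\xi_J(I-\Pi)$ and $-\theta_R(I-\Pi)$, and $\|\mathcal E_0\|_F=o(D)$. These matrices are independent of $x$, so $\|\mathcal E_0^Tx\|=o(D)$. The vectors $\mathcal E_1^Tx$ and $\mathcal E_2^Tx$ are orthogonal.

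The conditional variance of $\|\mathcal E_2^Tx\|^2$ is at most $2\|\mathcal E_2\|^2\|\mathcal E_2\|_F^2=o(D^4)$. Hence $\|\mathcal E_2^Tx\|^2\le m(|J|+|R|t)+o(D^2)$. By the cited result, $\|\mathcal E_1^Tx\|^2\le qm|R|a$ with conditional probability at least $1-\alpha$.

By (8), the squared error is at most $m\{|J|+(k-|J|)\Lambda(h)\}+o(D^2)$ with probability at least $1-\alpha-o(1)$. Replacing $|J|$ by $|\hat M|$ costs $o(D^2)$, which proves honesty. The size bound follows from $|J|\le s$ and $\rho_3\ge\max(s,kh)$. □

## Appendix B. Proofs of the Lower Bounds

### B.1. Hiding Predictors

Fix $0\le j\le s$ and put $r=k-j$. Let $X_1$ be the first $j$ columns of $X$, and let $x_{[j]}$ be the first $j$ entries of $x$. Under $\mathbb P_0$, the matrices $X$, $B_1\in\mathbb R^{j\times m}$ and $U\in\mathbb R^{n\times m}$ are independent standard Gaussian, and $Y=X_1B_1+U$. This is a mixture over $\Theta_s$ with $\Sigma=I$.

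Put $\gamma=n^{1/2}B_1^Tx_{[j]}$. Under $\mathbb P_0$, given $(X,Y,x)$, it is Gaussian with covariance $\sigma_0^2I$, where

$$\sigma_0^2=n\,x_{[j]}^T(X_1^TX_1+I)^{-1}x_{[j]}=\{1+o_P(1)\}\|x_{[j]}\|^2.$$

Among sets of a given volume, a ball around the mean has the largest isotropic Gaussian measure. For $\Sigma=I$ and every $z$, therefore,

$$\mathcal N(z,\sigma^2I)(n^{1/2}\mathcal C)\le\mathbb P\{\sigma^2\chi_m^2\le m\operatorname{size}(\mathcal C)\}.\tag{9}$$

Since $m\to\infty$, this tends to zero when $\operatorname{size}(\mathcal C)/\sigma^2$ is at most a constant less than one.

We now *plant* $r$ further predictors. Take $r$ disjoint bins of $p'$ indices each in $\{j+1,\dots,p\}$. Draw $S_i$ uniformly from the $i$th bin, and independently draw an $r\times m$ matrix $\vartheta$ whose rows have squared norm at most $KL$. Keep $Y$ unchanged, and replace the columns $X_S$ by

$$n^{-1/2}U\vartheta^T+X_S(I-\vartheta\vartheta^T/n)^{1/2}.$$

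Given $(B_1,S,\vartheta)$, the new design is standard Gaussian. The data follow (1) with $B_S=n^{-1/2}\vartheta$ and $\Sigma=I-\vartheta^T\vartheta/n$, a parameter in $\Theta_k$. The target is

$$n^{1/2}\mu=\gamma+W,\qquad W=\vartheta^Tx_S.$$

Adjusting the noise to preserve the law of $Y$ is a standard device; see Verzelen and Villers (2010).

Let $\mathcal R_{1+\delta}(P\|Q)=\delta^{-1}\log\mathbb E_P(dP/dQ)^\delta$ be the Rényi divergence. For symmetric $C$ with $I+C\succ0$ and $I-\delta C\succ0$, the divergence of $\mathcal N(z,I+C)$ from $\mathcal N(0,I)$ is

$$\frac{1+\delta}2z^T(I-\delta C)^{-1}z-\frac1{2\delta}\log\det(I-\delta C)-\frac12\log\det(I+C).\tag{10}$$

The next lemma is a soft covering argument of the kind used for multiple-access channels (Steinberg 1998).

**Lemma 5.** *Let $\log p'\sim L$ and fix $\delta,\epsilon'\in(0,1)$. Let $\zeta$ be an independent standard Gaussian $r\times m$ matrix. Suppose that, for every nonempty $A\subset\{1,\dots,r\}$,*

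$$\mathcal R_{1+\delta}\{\operatorname{law}(\vartheta_A+\zeta_A)\,\|\,\operatorname{law}(\zeta_A)\}\le(1-\epsilon')|A|L.\tag{11}$$

*Then, for large $n$, planting changes the law of $(X,U,B_1)$ by at most $p^{-c'}$ in total variation, where $c'=c'(\delta,\epsilon')>0$. This holds uniformly over such laws of $\vartheta$.*

*Proof.* Put $Q=U(U^TU)^{-1/2}$. With probability at least $1-2/p$, we have $\|n^{-1/2}U-Q\|\le(\sqrt m+\sqrt{2L})/\sqrt n=o(1)$. Condition on such a $U$.

Let $P_A$ be the law of the planted columns in positions $A$, and let $\ell_A$ be its density relative to the standard Gaussian law, with $\ell_\emptyset=1$. Let $\tilde P_A$ be the law of $Q\vartheta_A^T$ plus standard Gaussian noise. Its divergence from the standard Gaussian law is the left side of (11).

Given $\vartheta$, formula (10) bounds the divergence of order $2+\delta$ between these two constructions by

$$K\|(n^{-1/2}U-Q)\vartheta_A^T\|_F^2+Kn\|\vartheta_A\vartheta_A^T/n\|_F^2=o(|A|L).$$

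Here the terms linear in $C$ cancel, and we used $kL=o(n)$. Mixing over $\vartheta$ preserves the bound, so $\mathcal R_{2+\delta}(P_A\|\tilde P_A)=o(|A|L)$. The Cauchy–Schwarz inequality under $\tilde P_A$ gives

$$\mathbb E_{P_A}\ell_A^{\delta/2}\le\exp\big[\tfrac\delta2\{1-\epsilon'+o(1)\}|A|L\big].$$

The likelihood ratio of the planted design is $\mathcal L=(p')^{-r}\sum_{S'}\ell_{\{1,\dots,r\}}(X_{S'})$. Under the planted law, condition on $(S,X_S)$. A term for which $S'$ agrees with $S$ exactly in the positions $A$ has conditional mean $\ell_A$, evaluated at those planted columns. Hence

$$\mathbb E(\mathcal L\mid S,X_S)\le1+\Upsilon,\qquad\Upsilon=\sum_{A\ne\emptyset}(p')^{-|A|}\ell_A.$$

By Jensen's inequality, the Hellinger affinity satisfies

$$\mathbb E\mathcal L^{-1/2}\ge\mathbb E(1+\Upsilon)^{-1/2}\ge1-\mathbb E\Upsilon^{\delta/2}.$$

Subadditivity of $y^{\delta/2}$ and $r=p^{o(1)}$ give $\mathbb E\Upsilon^{\delta/2}\le(1+p^{-\delta\epsilon'/3})^r-1\le p^{-\delta\epsilon'/4}$. Total variation is at most $\{2(1-\text{affinity})\}^{1/2}$, and the lemma follows. □

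In the proofs below we pass to subsequences when separating cases.

### B.2. Proof of Theorem 1(b)

Choose $j\in\{0,s\}$ with $\rho_1=j+V(r)$.

**Case 1: $rh\to0$.** Then $V(r)=o(k)$ and $\rho_1\sim j$. By (9), the coverage under $\mathbb P_0$ tends to zero.

**Case 2: $rh$ is bounded away from zero.** Then $m=O(rL)=p^{o(1)}$. Put $T=(1-\epsilon/2)\tau(rh)$. Convexity and (2) give $\psi(T)\le(1-\epsilon/2)rh$ and $mT/r\le KL$.

Let all rows of $\vartheta$ equal $v$, where $v\sim\mathcal N\{0,(T/r)I\}$ is conditioned on $\|v\|^2\le mT/r$. The conditioning event has probability at least $1/2$. The law $\nu$ of $W=rv$ therefore satisfies $\nu\le2\,\mathcal N(0,rTI)$.

We first check (11). Put $t=|A|T/r$. The statistic $y=|A|^{1/2}v+|A|^{-1/2}\sum_{i\in A}\zeta_i$ is sufficient, and its likelihood ratio is at most

$$2(1+t)^{-m/2}\exp\Big\{\frac{t\|y\|^2}{2(1+t)}\Big\}.$$

Since $|A|\|v\|^2\le mt$, we have $\mathbb Ee^{\lambda\|y\|^2/2}\le\exp[\lambda m(1+t)/\{2(1-\lambda)\}]$ for $0<\lambda<1$. Take $\lambda=\delta t/(1+t)$. The left side of (11) is then at most

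$$\log2+\frac m2\Big\{\psi(t)+\frac{\delta t}{1-\delta}\Big\}\le\log2+\frac{m|A|}{2r}\Big\{\psi(T)+\frac{\delta T}{1-\delta}\Big\}\le(1-\epsilon/4)|A|L,$$

for small fixed $\delta$ and large $n$.

Lemma 5 hides the planting only after averaging over $v$, so the data may still be strongly dependent on $W$. We use the ellipsoidal shape to deal with this dependence.

Take $N=m^3$ disjoint groups of $r$ bins, with $p'=\lfloor(p-k)/(Nk)\rfloor=p^{1-o(1)}$. Let $\mathbb P_i$ be the law obtained by planting in group $i$ only, with target $\gamma+W_i$. Let $\mathbb P_*$ be the auxiliary law obtained by planting independently in all groups.

Given $U$, the groups are independent. By Lemma 5, the laws of $(X,Y,\gamma,W_i)$ under $\mathbb P_i$ and $\mathbb P_*$ differ by at most $Np^{-c'}=o(1)$. The same holds for $(X,Y,\gamma)$ under $\mathbb P_*$ and $\mathbb P_0$.

Under $\mathbb P_*$, the $W_i$ are iid with law $\nu$. Ellipsoids are sublevel sets of quadratic polynomials, so they form a class of VC dimension $O(m^2)$. The VC inequality (Vershynin 2018, Theorem 8.3.23) gives

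$$\mathbb E_*\sup_{\mathcal E\text{ ellipsoid}}\Big|\frac1N\sum_{i=1}^N1\{W_i\in\mathcal E\}-\nu(\mathcal E)\Big|\le K(m^2/N)^{1/2}\to0.$$

Apply this to the ellipsoid $n^{1/2}\mathcal C-\gamma$. We obtain

$$\begin{aligned}\inf_{\Theta_k}\mathbb P(\mu\in\mathcal C)&\le\frac1N\sum_{i=1}^N\mathbb P_*(\gamma+W_i\in n^{1/2}\mathcal C)+o(1)\\&\le\mathbb E_*\,\nu(n^{1/2}\mathcal C-\gamma)+o(1)\\&\le\mathbb E_0\,\nu(n^{1/2}\mathcal C-\gamma)+o(1).\end{aligned}$$

Under $\mathbb P_0$, given the data, the conditional mean of $\nu(n^{1/2}\mathcal C-\gamma)$ is at most twice an isotropic Gaussian measure of $n^{1/2}\mathcal C$. Its variance is $\sigma_0^2+rT\ge\{1-\epsilon/2-o_P(1)\}\rho_1$. The size requirement and (9) show that the bound tends to zero. □

### B.3. Proof of Theorem 2(b)

If $kh\le1$, take $j=k$ and apply (9) under $\mathbb P_0$.

Otherwise take $j=0$, and plant once with the prior of Section B.2, now with $T=(1-\epsilon/2)kh$ and $p'=\lfloor p/k\rfloor$. Then $\|v\|^2\le(2-\epsilon)L$. For each *fixed* such $v$, the left side of (11) equals $(1+\delta)|A|\|v\|^2/2$. So Lemma 5 applies conditionally on $v$, for small fixed $\delta$.

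Up to $o(1)$ in total variation, the data therefore follow $\mathbb P_0$ and are independent of $W$. The law of $W$ is at most $2\,\mathcal N(0,kTI)$, and $kT=(1-\epsilon/2)\rho_2$. By (9), the coverage tends to zero. □

### B.4. Proof of Theorem 3(b)

If $h\to0$, then $\rho_3\sim s$, and (9) under $\mathbb P_0$ with $j=s$ suffices. Assume that $h$ is bounded away from zero, so that $m=O(L)$. Choose $j=\lceil\sqrt s\rceil$ or $j=s-\lceil\sqrt s\rceil$ so that $j+r\Lambda(h)\sim\rho_3$. Both $j$ and $r$ tend to infinity.

**The prior.** Let $(a,t)$ be $1-\epsilon/4$ times the maximizer defining $\Lambda(h)$. Then

$$a+\psi(t)\le(1-\epsilon/4)h,\qquad t<2,\qquad m(a+t)=O(L).$$

Give $\vartheta$ the rows $v+\eta_i$, where $v\sim\mathcal N(0,aI)$ and $\eta_i\sim\mathcal N(0,tI)$ are independent. Condition on the event $\mathcal T$ that all rows have squared norm at most $KL$. For large $K$, this event has probability tending to one. Plant once, with $p'$ the largest multiple of $n_c=\lceil kL\rceil^2$ not exceeding $(p-k)/k$. This prior does not depend on $x$.

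**Rounding the design point.** Sort each bin by the entries of $x$, and cut it into $n_c$ consecutive cells of equal size $p^{1-o(1)}$. Let $w_i$ be the smallest entry of $x$ in the cell containing $S_i$. Given $x$, the mean of $|x_{S_i}-w_i|$ is at most $2\|x\|_\infty/n_c$. Hence

$$\|x_S-w\|_1=o_P(1),\qquad\|\vartheta^T(x_S-w)\|=O_P(kL/n_c)=o_P(1).$$

Given $(X,Y,x,S,\vartheta)$, the matrix $B_1$ is Gaussian with precision $\Sigma^{-1}\otimes X_1^TX_1+I$. This is at most $3nI$ with probability tending to one. Then $\gamma$ is conditionally Gaussian with covariance at least $\|x_{[j]}\|^2I/3$. A shift of norm $o(1)$ changes such a law by $o(1)$ in total variation. We may thus replace the target $\gamma+W$ by $\gamma+\vartheta^Tw$, at a cost of $o(1)$ in coverage.

**Hiding given the target.** Condition on $x$, the selected cells, $v$ and $\bar\eta=\sum_iw_i\eta_i$. These determine $\vartheta^Tw$. The $S_i$ remain uniform in their cells and independent of $\vartheta$.

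Without the truncation, $\vartheta$ is conditionally Gaussian with covariance at most $tI$ and row means $v+w_i\bar\eta/\|w\|^2$. We have $\max_iw_i^2/\|w\|^2=o_P(1)$ and $\|\bar\eta\|^2/\|w\|^2=O_P(L)$. So every row mean has squared norm $am+o_P(L)$, uniformly in $i$.

With probability tending to one, the conditional probability of $\mathcal T$ is at least $1/2$. The truncation then adds at most $(1+1/\delta)\log2$ to the divergence. Formula (10) is increasing in the nonnegative eigenvalues of $C$. With probability tending to one, the left side of (11) is therefore at most

$$\frac{m|A|}2\Big\{\frac{(1+\delta)a+t}{1-\delta t}-\log(1+t)\Big\}+o(|A|L)\le(1-\epsilon/8)|A|L$$

for all $A$, if $\delta$ is small and fixed.

Apply Lemma 5 with the cells as bins. Up to $o(1)$ in total variation, $(X,Y,B_1)$ follows $\mathbb P_0$ and is independent of $(x,w,\vartheta^Tw)$. We now remove the truncation, at a further cost of $o(1)$.

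**Coverage.** Given $(X,Y,x,w)$, the target is now isotropic Gaussian with variance

$$\sigma^2=\sigma_0^2+a\Big(\sum_iw_i\Big)^2+t\|w\|^2=j+r(ag^2+t)+o_P(\rho_3).$$

Here $g=r^{-1/2}\sum_iw_i$ converges in law to $\mathcal N(0,1)$. On the event $g^2\ge(1-\epsilon/4)q$, we have $\sigma^2\ge\{(1-\epsilon/4)^2-o_P(1)\}\rho_3$. By (9) and the size requirement, this event contributes $o(1)$ to the coverage. Consequently,

$$\limsup_{n\to\infty}\ \inf_{\Theta_k}\mathbb P(\mu\in\mathcal C)\le\mathbb P\{\chi_1^2\le(1-\epsilon/4)q\}<1-\alpha.\qquad\square$$

## References

Bellec, P. C., and Romon, G. (2021), "Chi-Square and Normal Inference in High-Dimensional Multi-Task Regression," arXiv:2107.07828.

Cai, T. T., and Guo, Z. (2017), "Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity," *The Annals of Statistics*, 45, 615–646.

Casella, G., and Hwang, J. T. (1983), "Empirical Bayes Confidence Sets for the Mean of a Multivariate Normal Distribution," *Journal of the American Statistical Association*, 78, 688–698.

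Collier, O., and Dalalyan, A. S. (2019), "Multidimensional Linear Functional Estimation in Sparse Gaussian Models and Robust Estimation of the Mean," *Electronic Journal of Statistics*, 13, 2830–2864. Bounds quoted from arXiv:1712.05495.

Nickl, R., and van de Geer, S. (2013), "Confidence Sets in Sparse Regression," *The Annals of Statistics*, 41, 2852–2876.

Pötscher, B. M. (2009), "Confidence Sets Based on Sparse Estimators Are Necessarily Large," *Sankhyā*, Series A, 71, 1–18.

Steinberg, Y. (1998), "Resolvability Theory for the Multiple-Access Channel," *IEEE Transactions on Information Theory*, 44, 472–487.

Székely, G. J., and Bakirov, N. K. (2003), "Extremal Probabilities for Gaussian Quadratic Forms," *Probability Theory and Related Fields*, 126, 184–202.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Verzelen, N., and Villers, F. (2010), "Goodness-of-Fit Tests for High-Dimensional Gaussian Linear Models," *The Annals of Statistics*, 38, 704–752.

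Wei, Z., and Lee, T. C. M. (2022), "High-Dimensional Multi-Task Learning using Multivariate Regression and Generalized Fiducial Inference," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2022.2090946.

Xie, J., and Huang, D. (2026), "Linear Functional Testing with General Loadings in Sparse Regression: Separation Rates and Computational Barriers," arXiv:2605.21360.
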